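\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}_{\alpha,\beta}(T)}
\newcommand{\va}{\bm{a}}
\newcommand{\calA}{\mathcal{A}}

\title{A Short Regret Proof for Combinatorial Bandits\\ in Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of repeatedly dividing a budget $Q$ among $K$ resources with unknown random rewards. Zuo and Joe-Wong gave distribution-dependent and distribution-independent regret bounds for their algorithm CUCB-DRA, using the reverse amortization method of Wang and Chen. We give a simpler proof. We count the plays of an arm only in rounds that incur regret. These counts bound the regret from above and from below, and each of the two results then takes one application of the Cauchy--Schwarz inequality. The proof has no sampling thresholds and no parameters to tune. The original argument implicitly assumes $K\le Q$. Ours gives the stated bounds, constants included, whenever $K\le 2Q$ or the oracle has approximation ratio one. In the remaining case we show that the stated bounds can fail, and we prove them with $K/2$ in place of $Q$.
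\end{abstract}

\section{Introduction}\label{sec:intro}

Many systems share a scarce quantity, such as processor time or spectrum, among users whose benefit from it has to be learned by trial. Zuo and Joe-Wong~\cite{zuo} model this task as a combinatorial multi-armed bandit in which every pair of a resource and a budget level is a base arm. Their algorithm, CUCB-DRA, passes upper confidence bounds for these arms to an offline oracle. Their main theorem bounds its regret over $T$ rounds by a gap-dependent multiple of $\ln T$ and by a gap-free multiple of $\sqrt{T\ln T}$.

Any analysis of this algorithm starts from a routine observation: with high probability, the regret of a round is at most twice the sum of the confidence radii of the arms played. The difficulty is to add these inequalities over time. An arm can belong to both good and bad allocations, so it may be played in all $T$ rounds, and its radii then add up to order $\sqrt{T\ln T}$. The existing proofs reach $\ln T$ by fixing sampling thresholds and moving the errors of well-sampled arms onto poorly sampled ones.

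In this paper, we show that this transfer is unnecessary. Let $n_i$ count the plays of arm $i$ in the rounds with positive regret. The radii of these plays add up to $O(\sqrt{n_i\ln T})$, while the regret that they cause is at least linear in $n_i$. Comparing the two estimates proves the logarithmic bound. This one step replaces the gap thresholds $M_{k,a}$, the sample cutoff $\ell_T$, the piecewise function $\kappa_T$, the reverse amortization inequality and its case analysis in~\cite{wang,zuo}. The same counts give the gap-free bound, with no division into large and small gaps. The only result we quote is Hoeffding's inequality.

Section~\ref{sec:related} reviews the earlier proofs and the ideas we borrow, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:discrete} states the main theorem and compares it with the original, Section~\ref{sec:continuous} deduces the bound for continuous budgets, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendix~\ref{app:main}.

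\section{Related Work}\label{sec:related}

CUCB-DRA is an instance of the CUCB algorithm~\cite{chen}. For linear rewards and actions of at most $m$ arms, Kveton et al.~\cite{kveton} proved a bound with leading term $534\,m\ln T\sum_i 1/\Delta^i_{\min}$, using an infinite family of events that record how many played arms are undersampled. Wang and Chen~\cite{wang} replaced this family by reverse amortization and obtained the constant $48$. Theirs is the simplest earlier proof that we know. It is the one followed in~\cite{zuo}, and it is reused in analyses of other algorithms, such as~\cite{perrault}. The clipping method for reinforcement learning~\cite{simchowitz} is of the same kind.

Our proof combines two known ideas. The first is \emph{self-bounding}, in which an upper bound on the regret is played against a lower bound in terms of the gaps~\cite{gaillard,wei,tsallis}. It has been applied to follow-the-regularized-leader algorithms for semi-bandits in~\cite{zimmert,ito,tsuchiya}, and inequality~\eqref{eq:lower} below is a pathwise form of the lower bounds used there. The second is to sum confidence radii over the bad rounds only. Jaksch et al.~\cite{jaksch} do this to count the bad episodes of UCRL2, and Gutowski et al.~\cite{gutowski} apply Cauchy--Schwarz to the rounds in which a greedy stage errs. Both obtain a leading term governed by the smallest gap. We also take from~\cite{kveton} the cancellation of arms shared with an optimal action. Our contribution is to notice that these ideas give the full arm-by-arm bound for CUCB directly. We have not found this argument in the literature.

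\section{Problem Formulation}\label{sec:model}

We use the model of~\cite{zuo}, which we recall first with known distributions and then with unknown ones.

\subsection{Offline Setting}

There are $K$ resources, a budget $Q>0$, and a set $\calA$ of budget levels. An allocation $\va\in\calA^K$ is \emph{feasible} if $\sum_k a_k\le Q$, and we assume that one exists. Resource $k$ pays $f_k(a_k,X_k)$, where $X_k$ has distribution $D_k$. Rewards lie in $[0,1]$, as the use of Hoeffding's inequality in~\cite{zuo} also requires. We write $r(\va)=\sum_k\E f_k(a_k,X_k)$, and $\opt$ for the supremum of $r$ over feasible allocations.

For finite $\calA$ with $N$ elements, let $S=[K]\times\calA$ be the set of $KN$ \emph{arms}. We identify $\va$ with its set of $K$ arms $\{(k,a_k):k\in[K]\}$. Arm $i=(k,a)$ has mean $\mu_i=\E f_k(a,X_k)$. For weights $\bm w\in[0,\infty]^S$ put $r'(\va,\bm w)=\sum_{i\in\va}w_i$, so that $r(\va)=r'(\va,\bm\mu)$. Let $\alpha,\beta\in(0,1]$. Given $\bm w$, an \emph{$(\alpha,\beta)$-approximation oracle} returns a feasible $\va$. It \emph{succeeds} if
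\[
r'(\va,\bm w)\ge\alpha\, r'(\bm b,\bm w)\quad\text{for every feasible }\bm b,
\]
and each call succeeds with probability at least $\beta$.

\subsection{Online Setting}

In round $t$ the learner chooses a feasible $\va_t$. Fresh samples $X_{k,t}\sim D_k$ are drawn, independently of this choice and of the past, and the learner sees each reward $f_k(a_{k,t},X_{k,t})$. Its expected approximation regret is
\[
\Reg=T\alpha\beta\,\opt-\E\sum_{t=1}^T r(\va_t).
\]

\section{Online Discrete Resource Allocation}\label{sec:discrete}

Let $\calA$ have $N$ elements. The main case in~\cite{zuo} is that of \emph{integer budgets}, $\calA=\{0,\dots,N-1\}$. Algorithm~\ref{alg:dra} restates CUCB-DRA. There $T_{i,t-1}$ is the number of plays of arm $i$ before round $t$, and $\hat\mu_{i,t-1}$ is the average reward of those plays.

\begin{algorithm}[ht]
\caption{CUCB-DRA~\cite{zuo}}\label{alg:dra}
\begin{algorithmic}[1]
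\FOR{$t=1,2,\dots$}
\STATE For each arm $i$ played before, set $\rho_{i,t}=\sqrt{3\ln t/(2T_{i,t-1})}$ and $\bar\mu_{i,t}=\hat\mu_{i,t-1}+\rho_{i,t}$.
\STATE For every other arm, set $\bar\mu_{i,t}=+\infty$.
\STATE Play the oracle's answer $\va_t$ to the weights $\bar{\bm\mu}_t$, and record the rewards of its arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The gap of a feasible allocation is $\Delta_{\va}=\max\{0,\alpha\,\opt-r(\va)\}$, and $\Delta_{\max}$ is the largest gap. Let $\Delta^i_{\min}$ be the smallest positive gap of a feasible allocation containing arm $i$, or $+\infty$ if there is none.

\begin{theorem}\label{thm:main}
Let $m=\min\{K,2Q\}$ if $\alpha=1$ and the budgets are integer, and let $m=K$ otherwise. For every finite $\calA$ and every $T\ge1$, CUCB-DRA satisfies
\begin{enumerate}
\item the distribution-dependent bound
\begin{equation}\label{eq:dep}
\Reg\le\sum_{i\in S}\frac{24\,m\ln T}{\Delta^i_{\min}}+\Big(\frac{\pi^2}{3}-1\Big)KN\Delta_{\max};
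\end{equation}
\item the distribution-independent bound
\begin{equation}\label{eq:indep}
\Reg\le\sqrt{24\,mKNT\ln T}+\Big(\frac{\pi^2}{3}-1\Big)KN\Delta_{\max}.
\end{equation}
\end{enumerate}
\end{theorem}

For comparison, Theorem~1 of~\cite{zuo} states that
\begin{equation}\label{eq:source}
\Reg\le\min\Big\{\sum_{i\in S}\frac{48B^2Q\ln T}{\Delta^i_{\min}},\ 14B\sqrt{QKNT\ln T}\Big\}+2BKN+\frac{\pi^2}{3}KN\Delta_{\max}.
\end{equation}
Here $B$ is any constant with $|r'(\va,\bm w)-r'(\va,\bm w')|\le B\|\bm w-\bm w'\|_1$ for all allocations and finite weights. Since $r'$ is a sum of coordinates, this means exactly that $B\ge1$. Thus Theorem~\ref{thm:main} implies~\eqref{eq:source} whenever $m\le2Q$. This covers every oracle when $K\le2Q$, and all $K$ and $Q$ when $\alpha=1$ and the budgets are integer. In these cases it also removes the term $2BKN$ and lowers $14$ to $7$.

The proof in~\cite{zuo} covers a smaller range. Its reverse amortization step spreads a quantity $M$ over the $K$ arms of an allocation in shares of $M/Q$, which requires $K\le Q$. This hypothesis is not stated there, but some restriction is needed, as we show in Appendix~\ref{app:example}.

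\begin{proposition}\label{prop:example}
For every even $K\ge6$ there are an instance with integer budgets, $Q=1$, $N=2$, and a $(\frac12,1)$-approximation oracle, such that all positive gaps equal $\frac12$ and CUCB-DRA has regret $K^2/8-1$ at $T=K^2/4$.
\end{proposition}

On this instance, with $B=1$, the two bounds in~\eqref{eq:source} are $O(K\ln K)$ and $O(K^{3/2}\sqrt{\ln K})$, so both are false for large $K$. The bounds~\eqref{eq:dep} and~\eqref{eq:indep} are tight on it up to logarithmic factors.

\section{Online Continuous Resource Allocation}\label{sec:continuous}

Now let $\calA=[0,Q]$, and suppose that each $f_k$ is $L$-Lipschitz in the budget. The algorithm CUCB-CRA of~\cite{zuo} runs CUCB-DRA on the multiples of a step $\epsilon$ in $[0,Q]$. We keep their reduction to the discrete case.

\begin{theorem}\label{thm:cont}
For every $\epsilon>0$, CUCB-CRA satisfies
\[
\Reg\le K\sqrt{24(1+Q/\epsilon)T\ln T}+KL\epsilon T+3K^2(1+Q/\epsilon).
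\]
\end{theorem}

\begin{proof}
Rounding a feasible allocation down to the grid keeps it feasible and loses at most $KL\epsilon$ of expected reward. So the regret exceeds the regret on the grid by at most $KL\epsilon T$. On the grid, apply~\eqref{eq:indep} with $m\le K$, $N\le1+Q/\epsilon$ and $\Delta_{\max}\le K$.
\end{proof}

For $K\le2Q$, the step $\epsilon=(B^2Q^2\ln T/(L^2KT))^{1/3}$ chosen in~\cite{zuo} gives their rate
\[
O\big((BQK)^{2/3}L^{1/3}T^{2/3}(\ln T)^{1/3}\big)\qquad\text{as }T\to\infty.
\]
For arbitrary $K$ and $Q$, the step $\epsilon=(Q\ln T/(L^2T))^{1/3}$ gives $O\big(K(QL)^{1/3}T^{2/3}(\ln T)^{1/3}\big)$.

\section{Conclusion and Future Work}\label{sec:conclusion}

Both regret bounds for CUCB-DRA follow from counting plays in the rounds that incur regret and applying Cauchy--Schwarz. The argument also shows which quantity multiplies the leading term. It is the number of arms whose estimation errors can affect one round, and with an approximate oracle this number is not controlled by the budget.

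We have not tried to optimize the constant $24$. It would also be useful to know whether the same counting shortens the analyses for probabilistically triggered arms~\cite{wang} and for covariance-adaptive confidence regions~\cite{perrault}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{fact}[Hoeffding~\cite{hoeffding}]\label{fact:h}
The average of $s$ i.i.d.\ random variables in $[0,1]$ differs from its mean by more than $x\ge0$ with probability at most $2e^{-2sx^2}$.
\end{fact}

Steps 1 and 2 below are the standard preliminaries. Step 3 replaces the rest of the earlier proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ be the set of rounds $t\le T$ in which $\Delta_{\va_t}>0$ and
\begin{itemize}
\item[(a)] the oracle succeeds;
\item[(b)] every arm of $\va_t$ has been played before;
\item[(c)] $|\hat\mu_{i,t-1}-\mu_i|\le\rho_{i,t}$ for every arm $i\in S$ that has been played before.
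\end{itemize}
Put $R=\sum_{t\in J}\Delta_{\va_t}$.

\medskip\noindent\emph{Step 1: the rounds outside $J$.}
In each round, (a) fails with probability at most $1-\beta$, and the gap is at most $\alpha\,\opt$. Condition (b) fails in at most $KN$ rounds. Condition (c) holds at $t=1$. The successive rewards of an arm are i.i.d., so for $t\ge2$, Fact~\ref{fact:h} and a union bound over the arms and their fewer than $t$ possible sample sizes show that (c) fails with probability at most $KN\cdot t\cdot2t^{-3}$. Since $1+\sum_{t\ge2}2t^{-2}=\pi^2/3-1$,
\begin{equation}\label{eq:reduce}
\Reg\le\E\sum_{t=1}^T\Delta_{\va_t}-(1-\beta)T\alpha\,\opt\le\E R+\Big(\frac{\pi^2}{3}-1\Big)KN\Delta_{\max}.
\end{equation}

\medskip\noindent\emph{Step 2: one round in $J$.}
Fix an optimal allocation $\va^*$. Define a set of arms by $A_t=\va_t$ if $\alpha<1$, and $A_t=\va_t\setminus\va^*$ if $\alpha=1$. Then $|A_t|\le m$, because an allocation has $K$ arms and, with integer budgets, $\va_t$ and $\va^*$ each have at most $Q$ nonzero entries.

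Let $t\in J$ and $e_i=\bar\mu_{i,t}-\mu_i$. By (b) and (c), $e_i\ge0$ for all $i$, and $e_i\le2\rho_{i,t}<\infty$ for $i\in\va_t$. Condition (a) gives $r(\va_t)+\sum_{i\in\va_t}e_i\ge\alpha\,\opt+\alpha\sum_{i\in\va^*}e_i$. Hence
\begin{equation}\label{eq:round}
\Delta_{\va_t}\le\sum_{i\in\va_t}e_i-\alpha\sum_{i\in\va^*}e_i\le\sum_{i\in A_t}e_i\le\sum_{i\in A_t}\sqrt{\frac{6\ln T}{T_{i,t-1}}}.
\end{equation}

\medskip\noindent\emph{Step 3: summing over $J$.}
Let $n_i$ be the number of rounds $t\in J$ with $i\in A_t$. From now on $\sum_i$ runs over the arms with $n_i>0$, all of which have $0<\Delta^i_{\min}<\infty$. By (b), $T_{i,t-1}\ge1$ in the first round counted by $n_i$, and so $T_{i,t-1}\ge j$ in the $j$-th. Summing~\eqref{eq:round} gives
\begin{equation}\label{eq:upper}
R\le\sum_i\sum_{j=1}^{n_i}\sqrt{\frac{6\ln T}{j}}\le\sqrt{24\ln T}\,\sum_i\sqrt{n_i}.
\end{equation}
Every round $t\in J$ has a positive gap, so $\Delta^i_{\min}\le\Delta_{\va_t}$ for $i\in A_t$. Therefore
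\begin{equation}\label{eq:lower}
\sum_i n_i\Delta^i_{\min}=\sum_{t\in J}\sum_{i\in A_t}\Delta^i_{\min}\le mR.
\end{equation}
By~\eqref{eq:upper}, Cauchy--Schwarz and~\eqref{eq:lower},
\[
R^2\le24\ln T\,\Big(\sum_i\frac1{\Delta^i_{\min}}\Big)\Big(\sum_i n_i\Delta^i_{\min}\Big)\le R\sum_i\frac{24\,m\ln T}{\Delta^i_{\min}}.
\]
Thus $R\le\sum_{i\in S}24\,m\ln T/\Delta^i_{\min}$ on every sample path, and~\eqref{eq:reduce} gives~\eqref{eq:dep}. Likewise, since $\sum_i n_i\le mT$,
\[
R^2\le24\ln T\cdot KN\sum_i n_i\le24\,mKNT\ln T,
\]
and~\eqref{eq:reduce} gives~\eqref{eq:indep}.
\end{proof}

\begin{remark}
The simplification does not depend on linear rewards. Suppose that $r'$ is nondecreasing in $\bm w$ and that $|r'(\va,\bm w)-r'(\va,\bm w')|\le B\sum_{i\in\va}|w_i-w'_i|$, as in the setting of~\cite{wang} without triggering. Then the outer inequality in~\eqref{eq:round} holds with $A_t=\va_t$ and an extra factor $B$, and Step 3 runs with $24B^2$ in place of $24$.
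\end{remark}

\begin{remark}
One may prefer to read~\cite{zuo} as not learning the zero-budget arms, that is, as fixing $\bar\mu_{(k,0),t}$ at a known mean $\mu_{(k,0)}$. Then $e_{(k,0)}=0$, so these arms can be left out of $A_t$. With integer budgets the same proof gives $m=\min\{K,Q\}$, and~\eqref{eq:source} holds for this variant for all $K$, $Q$, $\alpha$ and $\beta$.
\end{remark}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
The feasible allocations are $\bm0$ and the unit vectors $\bm u_1,\dots,\bm u_K$. Let arm $(1,1)$ always pay $1$, and let every other arm always pay $0$. Then $\opt=1$, and every allocation other than $\bm u_1$ has gap $\frac12$. The oracle returns $\bm0$ if $r'(\bm0,\bm w)\ge\frac12\max_{\bm b}r'(\bm b,\bm w)$, and a maximizer otherwise. It is a $(\frac12,1)$-approximation oracle.

In round $1$ all weights are infinite, and $\bm0$ is played. In rounds $2,\dots,K+1$ the allocations of infinite weight are exactly the untried unit vectors, so each $\bm u_k$ is played once. Now let $K+2\le t\le K^2/4$ and $h=\sqrt{(3/2)\ln t}\ge1$. Each arm $(k,0)$ has weight at least $h/\sqrt t$, so $r'(\bm0,\bar{\bm\mu}_t)\ge Kh/\sqrt t\ge2h$. Each arm $(k,1)$ has weight at most $1+h\le2h$. Hence
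\[
r'(\bm u_k,\bar{\bm\mu}_t)\le r'(\bm0,\bar{\bm\mu}_t)+2h\le2\,r'(\bm0,\bar{\bm\mu}_t)\quad\text{for all }k,
\]
and the oracle returns $\bm0$. The total reward up to $T=K^2/4$ is therefore $1$, and the regret is $T/2-1=K^2/8-1$.
\end{proof}

\end{document}
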